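# UNIFORM STRICT QUALIFICATION AND LIPSCHITZ STABILITY OF OPTIMIZATION PROBLEMS WITH NONISOLATED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Shapiro derived Lipschitz stability of nonisolated optimal solutions from second order growth and nondegeneracy. For finite dimensional problems with $C^{1,1}$ data, uniformly bounded solution sets and an arbitrary closed convex constraint set, we replace nondegeneracy by a strictly weaker condition, the uniform strict qualification. When Lagrange multipliers exist, this condition and second order growth are together necessary and sufficient for a primal-dual form of Lipschitz stability under all $C^{1,1}$ perturbations. We give pointwise criteria for nonlinear and semidefinite programming and examine their sharpness. We also show that second order growth and the strict Robinson qualification at every solution guarantee no Hölder exponent above $1/2$.

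**Key words.** parameterized optimization, nonisolated minima, Lipschitz stability, second order growth, strict constraint qualification, semidefinite programming

**AMS subject classifications.** 90C31, 90C30, 90C22

## 1. Introduction.

Let $X$ and $Y$ be Euclidean spaces, $K\subset Y$ a closed convex set, and $U$ a normed space. We study, for $u\in U$ near $0$, the problems

$$\min_{x\in X} f(x,u)\quad\text{s.t.}\quad x\in\Phi(u):=\{x: G(x,u)\in K\}.\qquad (P_u)\tag{1.1}$$

Throughout, $f$ and $G$ are $C^{1,1}$, that is, differentiable in $(x,u)$ with locally Lipschitz derivatives. At $u=0$ we omit the argument $u$, and we call $(P_u)$ a *parameterization* of the problem $(P)$. We write $\mathcal S(u)$ for the set of optimal solutions, assume that $S_0:=\mathcal S(0)$ is nonempty, and denote the optimal value of $(P)$ by $f_0$. The multifunction $\mathcal S$ is *Lipschitz stable* if, for some $\alpha$ and all $u$ near $0$,

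$$\operatorname{dist}(x,S_0)\le\alpha\|u\|\qquad\forall x\in\mathcal S(u).\tag{1.2}$$

Bonnans and Shapiro [3, Theorem 3.2] proved (1.2) when the sets $\mathcal S(u)$ are uniformly bounded, second order growth holds, and every point of $S_0$ is nondegenerate with respect to $C^{1,1}$ coordinates. For nonlinear programming this goes back to Shapiro [12] and Klatte [9]; convex programs are treated in [2]. At an isolated solution less than nondegeneracy is needed; see [4, Chapter 4] and [8]. In particular, Dontchev and Rockafellar [7], for nonlinear programs, and Ding, Sun, and Zhang [6], for $C^2$-cone reducible $K$, characterized robust isolated calmness of the Karush–Kuhn–Tucker mapping at a local minimizer. Their conditions are second order sufficiency and the strict Robinson qualification.

It is natural to expect that the strict Robinson qualification can replace nondegeneracy when $S_0$ is not a singleton. This is false, even for polynomial data (Example 3). The qualification has to hold uniformly along $S_0$, in a form described in section 2 that makes sense for every closed convex $K$.

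In section 3 we prove (1.2) with this uniform condition in place of nondegeneracy. We then prove a converse. If $S_0$ is compact and its points have multipliers, then the uniform condition and second order growth characterize primal-dual Lipschitz stability under all parameterizations. The latter property (Definition 3.2) concerns minimization over a compact neighborhood of $S_0$ and entails uniqueness of the multipliers of $(P)$. In section 4 we determine, for polyhedral $K$, exactly which first order data at a point with a nonzero critical direction guarantee the local form of (1.2) under second order growth.

Let $L(x,\lambda,u):=f(x,u)+\langle\lambda,G(x,u)\rangle$. For $x\in\Phi(u)$, the set of Lagrange multipliers is

$$\Lambda(x,u):=\{\lambda\in N_K(G(x,u)):\nabla_xL(x,\lambda,u)=0\}.$$

Here and below $N$ and $T$ denote normal and contingent cones, and $\operatorname{lin}$ denotes the lineality space. Robinson's qualification at $x_0\in\Phi$ is

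$$0\in\operatorname{int}\{G(x_0)+DG(x_0)X-K\},\tag{1.3}$$

or equivalently $N_K(G(x_0))\cap\operatorname{Ker}DG(x_0)^*=\{0\}$. We use three standard consequences of (1.3); see [11] and [4, sections 2.3, 3.1, 4.3, and 4.4].

**(R1)** $\operatorname{dist}(x,\Phi(u))=O(\operatorname{dist}(G(x,u),K))$, uniformly for $(x,u)$ near $(x_0,0)$.

**(R2)** For $(x,u)$ near $(x_0,0)$ with $x\in\Phi(u)$, Robinson's qualification holds for $(P_u)$ at $x$. The sets $\Lambda(x,u)$ are uniformly bounded, and they are nonempty at local minimizers.

**(R3)** If $x_0$ minimizes $f$ on $\Phi\cap\mathcal X$ for a neighborhood $\mathcal X$ of $x_0$, and $b\in Y$, then the upper right Dini derivative at $s=0$ of $\inf\{f(x):x\in\mathcal X,\ G(x)+sb\in K\}$ is at most $\max_{\lambda\in\Lambda(x_0)}\langle\lambda,b\rangle$.

## 2. Uniform strict qualification.

Shapiro's strict constraint qualification ([13], [4, section 4.4]) is (1.3) with $K$ replaced by the face exposed by a multiplier. We modify it in two ways. A perturbation $b$ may be absorbed in a cap of depth $O(\|b\|^2)$ beneath that face, and the constants must be the same for all nearby solutions.

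**DEFINITION 2.1.** *A point $x_0\in S_0$ satisfies the* uniform strict qualification (USQ) *if there are $\kappa,\delta>0$ such that every $z\in S_0$ with $\|z-x_0\|\le\delta$ has a multiplier $\lambda(z)\in\Lambda(z)$ with the following property. For every $b\in Y$ with $\|b\|\le\delta$ there is $h\in X$ such that*

$$\|h\|\le\kappa\|b\|,\qquad y:=G(z)+DG(z)h+b\in K,\qquad\langle\lambda(z),G(z)-y\rangle\le\kappa\|b\|^2.\tag{2.1}$$

*The point satisfies USQ* relative to a parameterization *if* (1.3) *holds and* (2.1) *is required only for $b=D_uG(z,0)u$ with $\|u\|\le\delta$, and with $\|u\|$ in place of $\|b\|$ in the two bounds.*

USQ implies (1.3), and hence implies USQ relative to every parameterization. The relative condition allows multiple multipliers. For instance, it reduces to (1.3) when $G$ does not depend on $u$.

We need a dual form of USQ. At a single point $z$, inequality (2.2) below is the familiar isolated calmness estimate for multipliers; see, e.g., [10].

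**LEMMA 2.2.** *A point $x_0\in S_0$ satisfies USQ if and only if there are $\gamma,\epsilon>0$ such that every $z\in S_0$ with $\|z-x_0\|\le\epsilon$ has a multiplier $\lambda(z)$ for which*

$$\|\mu-\lambda(z)\|\le\gamma\big(\|y-G(z)\|+\|DG(z)^*(\mu-\lambda(z))\|\big)\tag{2.2}$$

*whenever $y\in K$, $\|y-G(z)\|\le\epsilon$, and $\mu\in N_K(y)$. In that case $\Lambda(z)=\{\lambda(z)\}$.*

*Proof.* Write $\bar y=G(z)$, $A=DG(z)$, and $\lambda=\lambda(z)$. Assume USQ, and let $\|y-\bar y\|\le\delta/3$, $\mu\in N_K(y)$, and $\nu:=\mu-\lambda\ne0$. For $2\|y-\bar y\|<t\le\delta$, apply (2.1) to $b=t\nu/\|\nu\|$, obtaining $y'=\bar y+Ah+b\in K$. We have $\langle\mu,y'-y\rangle\le0$ and $\langle\lambda,y-y'\rangle\le\langle\lambda,\bar y-y'\rangle\le\kappa t^2$. Therefore

$$\kappa t^2\ge\langle\nu,y'-y\rangle\ge\tfrac12t\|\nu\|-\kappa t\|A^*\nu\|.$$

Dividing by $t$ and letting $t\downarrow2\|y-\bar y\|$ gives (2.2) with $\gamma=4\kappa$.

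Conversely, assume (2.2). Let $a$ bound $\|DG(z)\|$ for the points $z$ in question, and choose $r\ge2$ with $r^2>\gamma(2+2ar+2r)$. For $0<\|b\|\le\epsilon/(2+2ar)$, minimize over $(h,y)\in X\times K$ the coercive function

$$\tfrac12\|h\|^2+\langle\lambda,\bar y-y\rangle+r^2\|b\|\,\|e\|,\qquad e:=\bar y+Ah+b-y.$$

Its three terms are nonnegative, and its value at $(0,\bar y)$ is $r^2\|b\|^2$. At a minimizer we thus have

$$\|h\|\le2r\|b\|,\quad\|e\|\le\|b\|,\quad\langle\lambda,\bar y-y\rangle\le r^2\|b\|^2,\quad\|y-\bar y\|\le(2+2ar)\|b\|.$$

Suppose that $e\ne0$, and put $\nu=r^2\|b\|e/\|e\|$. The optimality conditions are $A^*\nu=-h$ and $\lambda+\nu\in N_K(y)$. Then (2.2) gives $r^2\le\gamma(2+2ar+2r)$, a contradiction. Hence $e=0$, and (2.1) holds with $\kappa=r^2$. Uniqueness follows from (2.2) with $y=\bar y$. □

In the terminology of [3], $x_0$ is *nondegenerate* if, near $G(x_0)$, the set $K$ coincides with $\Xi^{-1}(C)$ for a set $C\subset\mathbb R^k$ and a $C^1$ mapping $\Xi$ such that $D(\Xi\circ G)(x_0)$ is onto.

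**PROPOSITION 2.3.** *If $x_0\in S_0$ is nondegenerate, with $\Xi$ of class $C^{1,1}$, then it satisfies USQ.*

*Proof.* Apply the implicit function theorem to $\Xi(\bar y+Ah+b)=\Xi(\bar y)$, with $h$ in a complement of $\operatorname{Ker}D(\Xi\circ G)(x_0)$ and $(\bar y,A,b)$ near $(G(x_0),DG(x_0),0)$. The solution $h$ is $C^1$ and vanishes for $b=0$, so $h=O(\|b\|)$ uniformly. Take $\bar y=G(z)$ and $A=DG(z)$, with $z\in S_0$ near $x_0$. Then $y=\bar y+Ah+b$ lies in $K$. In particular (1.3) holds, and (R2) provides bounded multipliers $\lambda(z)$.

The level set of $\Xi$ through $\bar y$ is locally a manifold contained in $K$. Hence $\lambda(z)\perp\operatorname{Ker}D\Xi(\bar y)$, and $\lambda(z)=D\Xi(\bar y)^*\zeta$ with $\zeta$ uniformly bounded. Since $\Xi(y)=\Xi(\bar y)$,

$$\langle\lambda(z),y-\bar y\rangle=\langle\zeta,D\Xi(\bar y)(y-\bar y)\rangle=O(\|y-\bar y\|^2)=O(\|b\|^2).\qquad\square$$

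We turn to criteria that apply at degenerate points. Given $\lambda_0\in\Lambda(x_0)$, put

$$y_0:=G(x_0),\qquad A:=DG(x_0),\qquad\mathcal C:=T_K(y_0)\cap\lambda_0^\perp.$$

The *strict Robinson qualification* is

$$AX+\mathcal C=Y.\tag{2.3}$$

Since $f$ is constant on $S_0$, every $h\in T_{S_0}(x_0)$ satisfies $Ah\in\mathcal C$.

When $K$ is the cone $\mathbb S^p_+$ of positive semidefinite matrices, let $E$ and $Q$ be the orthogonal projectors onto $\operatorname{Ker}y_0$ and $\operatorname{Ker}y_0\cap\operatorname{Ker}\lambda_0$. For $v\in\mathcal C$, let $R$ project onto the intersection of the range of $Q$ with $\operatorname{Ker}(QvQ)$. The standard formula $T_K(y_0)=\{w:EwE\succeq0\}$ gives

$$\mathcal C=\{w:EwE=QwQ\succeq0\},\qquad\operatorname{lin}T_{\mathcal C}(v)=\{w:EwE=QwQ,\ RwR=0\}.\tag{2.4}$$

Now let $K$ be a finite product of polyhedral sets and positive semidefinite cones. Two multipliers have the *same type* if they expose the same face of each polyhedral factor and have equal rank in each semidefinite factor.

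**THEOREM 2.4.** *Let $K$ be such a product, and let* (2.3) *hold at $x_0\in S_0$. Then $x_0$ satisfies USQ under either of the following conditions:*

(a) *$AX+\operatorname{lin}T_{\mathcal C}(Ah)=Y$ for every nonzero $h\in T_{S_0}(x_0)$;*

(b) *every $z\in S_0$ near $x_0$ has a multiplier of the same type as $\lambda_0$.*

For $h=0$ the equation in (a) would be the usual nondegeneracy condition. At an isolated solution (a) is vacuous. For polyhedral $K$ the equation expresses the directional nondegeneracy of Benko, Gfrerer, and Outrata [1]. A related semidefinite condition, with the span of a face in place of the lineality space, is used by Zheng and Ding [14] to study error bounds.

*Proof.* Condition (2.3) implies (1.3). Choose bounded multipliers $\lambda(z)$ for $z\in S_0$ near $x_0$, with $\lambda(x_0)=\lambda_0$, and of the same type as $\lambda_0$ in case (b).

Suppose that (2.2) holds for no $\gamma,\epsilon$. Then there are $z_n\to x_0$ in $S_0$, $y_n\to y_0$ in $K$, and $\mu_n\in N_K(y_n)$ such that, with $\bar y_n=G(z_n)$, $\lambda_n=\lambda(z_n)$, and $\sigma_n=\|\mu_n-\lambda_n\|>0$,

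$$\|y_n-\bar y_n\|=o(\sigma_n),\qquad(\mu_n-\lambda_n)/\sigma_n\to\eta\ne0,\qquad A^*\eta=0.\tag{2.5}$$

The cones $\mathcal C$ and $T_{\mathcal C}(v)$ are products, so we can examine $\eta$ one factor at a time, omitting the index of the factor. In a semidefinite factor $\bar y_n\lambda_n=y_n\mu_n=0$, whence

$$\bar y_n(\mu_n-\lambda_n)=(\bar y_n-y_n)\mu_n.\tag{2.6}$$

The right side has norm at most $\|y_n-\bar y_n\|(\|\lambda_n\|+\sigma_n)=o(\sigma_n)$. Thus $y_0\eta=0$, that is, $\eta=E\eta E$.

*Step 1.* Suppose that $\lambda_n\to\lambda_0$ and that each $\lambda_n$ has the type of $\lambda_0$. We show that $\langle\eta,w\rangle\le0$ for all $w\in\mathcal C$. Together with (2.5), this contradicts (2.3).

In a polyhedral factor, $\mathcal C$ is the tangent cone at $y_0$ to the common exposed face, so $\langle\lambda_n,w\rangle=0$. Also $w\in T_K(y_0)\subset T_K(y_n)$ for large $n$, so $\langle\mu_n,w\rangle\le0$.

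In a semidefinite factor, the projectors $\Pi_n$ onto $\operatorname{Ker}\lambda_n$ converge to the projector onto $\operatorname{Ker}\lambda_0$, because the rank is constant. Since $\Pi_n(\mu_n-\lambda_n)\Pi_n\preceq0$, we get $Q\eta Q\preceq0$. By (2.4), $\langle\eta,w\rangle=\langle Q\eta Q,QwQ\rangle\le0$.

This argument, applied with $z_n\equiv x_0$, shows that (2.3) alone implies (2.2) at the single point $z=x_0$. Moreover,

$$A^*(\lambda_n-\lambda_0)=\nabla_xL(x_0,\lambda_n)-\nabla_xL(z_n,\lambda_n)=O(t_n),\qquad t_n:=\|z_n-x_0\|.$$

Consequently $\lambda_n-\lambda_0=O(t_n)$ in both cases. In case (b) the suppositions of this step therefore hold, and we have a contradiction.

*Step 2.* Assume (a). Applying (2.2) at $x_0$ to $(y_n,\mu_n)$ gives $\|\mu_n-\lambda_0\|\le O(t_n)+o(\sigma_n)$. It follows that $\sigma_n=O(t_n)$. In particular, for large $n$ we have $t_n>0$, $\mu_n-\lambda_0=O(t_n)$, and $y_n-\bar y_n=o(t_n)$. Along a subsequence, $(z_n-x_0)/t_n\to h\ne0$. Both $(\bar y_n-y_0)/t_n$ and $(y_n-y_0)/t_n$ then tend to $v:=Ah$. We show that $\eta\perp\operatorname{lin}T_{\mathcal C}(v)$, which contradicts (a).

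In a polyhedral factor, for large $n$, any inequality active at $y_n$ or $\bar y_n$ is active at $y_0$ and has its normal orthogonal to $v$. Such normals belong to $N_{\mathcal C}(v)$. Hence $\mu_n$ and $\lambda_n$ are orthogonal to $\operatorname{lin}T_{\mathcal C}(v)$, and so is $\eta$.

In a semidefinite factor, multiply (2.6) by $Q$ on both sides and divide by $t_n\sigma_n$. Since $Q\bar y_n/t_n\to Qv$ and $\mu_nQ=(\mu_n-\lambda_0)Q=O(t_n)$, the limit is $Qv\eta Q=0$. Using $\eta=E\eta E$ and $EvE=QvQ$, we obtain $(QvQ)(Q\eta Q)=0$, so $Q\eta Q=R\eta R$. For $w\in\operatorname{lin}T_{\mathcal C}(v)$, formula (2.4) now gives

$$\langle\eta,w\rangle=\langle\eta,QwQ\rangle=\langle\eta,RwR\rangle=0.\qquad\square$$

*Example 1.* Minimize $x_3(x_3-x_1)$ over the pyramid defined by $x_3\pm x_1\ge0$, $x_3\pm x_2\ge0$, and $x_3\le1$. The set $S_0$ is the facet $x_1=x_3$. On the feasible set, $f\ge\frac12(x_3-x_1)^2\ge\frac12\operatorname{dist}(x,S_0)^2$. Every solution except the apex is nondegenerate. At the apex four constraints are active in $\mathbb R^3$, so nondegeneracy fails. However, (2.3) holds with $\lambda_0=0$. Along any nonzero feasible direction at most two constraints stay active, and their gradients are independent. Thus (a) applies.

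*Example 2.* Minimize $x_1+x_2^2+x_3^2+x_4^2+(x_5^2+x_6^2-1)^2$ over $x\in\mathbb R^6$ subject to

$$G(x):=\begin{pmatrix}x_1&x_2&x_3\\x_2&x_4&x_4x_5/2\\x_3&x_4x_5/2&x_4\end{pmatrix}\succeq0.$$

Here $S_0$ is the unit circle in the $(x_5,x_6)$ plane, and $f$ grows at least quadratically away from it on the feasible set. At each $z\in S_0$ we have $G(z)=0$, and $-\operatorname{diag}(1,0,0)$ is a multiplier. The range of $DG(z)$ consists of the matrices whose lower $2\times2$ block is a multiple of one positive definite matrix. Hence (2.3) and (b) hold.

No solution is nondegenerate, whatever $\Xi$ is chosen. Indeed, $K$ contains no manifold of positive dimension through $0$, so nondegeneracy would force $DG(z)$ to be onto, whereas its rank is four.

## 3. Stability analysis.

The *second order growth condition* requires that, for some $c>0$ and all $x\in\Phi$ in a neighborhood of $S_0$,

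$$f(x)\ge f_0+c\operatorname{dist}(x,S_0)^2.\tag{3.1}$$

The proof in [3] uses nondegeneracy to make the feasible set independent of $u$. We instead average a feasible point for $u$ with a good feasible point for a negative multiple of $u$, and apply (3.1) to the result.

**PROPOSITION 3.1.** *Suppose that* (3.1) *holds and that $x_0\in S_0$ satisfies USQ relative to the parameterization. Put $p(z):=D_uL(z,\lambda(z),0)$. There is $\beta>0$ such that the following statements hold for all $u$ near $0$.*

(i) *For every $z\in S_0$ near $x_0$ there is $w\in\Phi(u)$ with*

$$\|w-z\|\le\beta\|u\|,\qquad f(w,u)\le f_0+p(z)u+\beta\|u\|^2.\tag{3.2}$$

(ii) *If $x\in\Phi(u)$ is near $x_0$, $z$ is a point of $S_0$ nearest to $x$, and $d=\|x-z\|$, then*

$$f(x,u)\ge f_0+p(z)u+cd^2-\beta\|u\|(d+\|u\|).\tag{3.3}$$

*Proof.* All estimates below are uniform in $x$, $z$, and $u$. Take $h$ and $y$ from Definition 2.1 for $b=D_uG(z,0)u$. Then $G(z+h,u)=y+O(\|u\|^2)$, so (R1) gives $w\in\Phi(u)$ with $w=z+h+O(\|u\|^2)$. Since $\nabla_xL(z,\lambda(z))=0$,

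$$Df(z,0)(h,u)=p(z)u+\langle\lambda(z),G(z)-y\rangle\le p(z)u+\kappa\|u\|^2.$$

Taylor's formula yields (i).

For $u=0$, assertion (ii) is (3.1). Otherwise set

$$t:=d+\|u\|,\qquad u':=-\frac{t\,u}{\|u\|},\qquad\theta:=\frac{\|u\|}{t+\|u\|}\le\frac12.$$

Then $(1-\theta)u+\theta u'=0$ and $\theta t\le\|u\|$. Since $t$ is small and $\|z-x_0\|\le2\|x-x_0\|$, part (i) applies to $z$ and $u'$. Let $w\in\Phi(u')$ be the resulting point, and put $x':=(1-\theta)x+\theta w$.

The points $(x,u)$ and $(w,u')$ are $O(t)$ apart. The values of $f$ and $G$ at $(x',0)$ therefore differ from the corresponding convex combinations of their values by $O(\theta t^2)=O(t\|u\|)$. Let $\Delta:=f(x,u)-f_0-p(z)u$. Convexity of $K$ and (3.2) give

$$\operatorname{dist}(G(x'),K)=O(t\|u\|),\qquad f(x')\le f_0+(1-\theta)\Delta+O(t\|u\|),$$

because the terms containing $p(z)$ cancel.

By (R1) there is $x''\in\Phi$ with $\|x''-x'\|=O(t\|u\|)$. As $\|x'-x\|=O(\theta t)$, we have $\|x''-x\|=O(\|u\|)$, and hence $\operatorname{dist}(x'',S_0)^2\ge d^2-O(d\|u\|)$. Applying (3.1) to $x''$, we obtain

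$$cd^2\le(1-\theta)\Delta+O(t\|u\|).$$

Division by $1-\theta\in[1/2,1]$ proves (3.3). □

For the rest of this section, let $S_0$ be compact and fix a compact set $\mathcal X$ containing $S_0$ in its interior. Let $\vartheta(u)$ and $\mathcal S_{\mathcal X}(u)$ be the optimal value and the solution set of $(P_u)$ restricted to $\mathcal X$. If the sets $\mathcal S(u)$ are uniformly bounded, then $\mathcal S(u)\subset\mathcal S_{\mathcal X}(u)$ for a large ball $\mathcal X$.

**DEFINITION 3.2.** *A parameterization is* primal-dual Lipschitz stable *if there is $\alpha>0$ such that, for all $u$ near $0$ and all $x\in\mathcal S_{\mathcal X}(u)$,*

$$\operatorname{dist}(x,S_0)\le\alpha\|u\|,\tag{3.4}$$

$$\|\mu-\lambda\|\le\alpha(\|x-z\|+\|u\|)\qquad\forall\mu\in\Lambda(x,u),\ z\in S_0,\ \lambda\in\Lambda(z).\tag{3.5}$$

When $S_0$ is a singleton, this says that the optimal primal-dual pairs stay within $O(\|u\|)$ of a single pair.

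**THEOREM 3.3.** *Suppose that $S_0$ is compact, that* (3.1) *holds, and that every point of $S_0$ satisfies USQ relative to the parameterization. Then $\mathcal S_{\mathcal X}(u)\ne\emptyset$ for $u$ near $0$. There is $\alpha$ such that, for all small $u$ and $\varepsilon\ge0$, every $x\in\Phi(u)\cap\mathcal X$ with $f(x,u)\le\vartheta(u)+\varepsilon$ satisfies*

$$\operatorname{dist}(x,S_0)\le\alpha\|u\|+\sqrt{\varepsilon/c}.\tag{3.6}$$

*In particular, $\mathcal S$ is Lipschitz stable if the sets $\mathcal S(u)$ are uniformly bounded for $u$ near $0$.*

*If, moreover, every point of $S_0$ satisfies USQ, then the parameterization is primal-dual Lipschitz stable and*

$$\vartheta(u)=f_0+\inf_{z\in S_0}D_uL(z,\lambda(z),0)u+O(\|u\|^2).\tag{3.7}$$

*Proof.* By (3.2), the restricted problem is feasible and $\vartheta(u)\le f_0+O(\|u\|)$. Compactness of $\mathcal X$ gives existence of solutions. It also shows that every limit of $\varepsilon$-optimal points, as $(u,\varepsilon)\to0$, belongs to $S_0$.

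Cover $S_0$ by finitely many open neighborhoods on which Proposition 3.1 applies. For small $u$ and $\varepsilon$, the point $x$ lies in one of them. Comparing (3.2) and (3.3) at a nearest point $z$, we find

$$cd^2\le\beta\|u\|d+2\beta\|u\|^2+\varepsilon.\tag{3.8}$$

This gives (3.6) with $\alpha=\beta/c+\sqrt{2\beta/c}$.

Under USQ the multipliers $\lambda(z)$ are unique. The upper bound in (3.7) follows from (3.2), and the lower bound from (3.3) and (3.6). By compactness, (2.2) holds on $S_0$ with common $\gamma,\epsilon$. By (R2), the multipliers in (3.5) are uniformly bounded. Both $G(x,u)-G(z)$ and

$$DG(z)^*(\mu-\lambda(z))=\nabla_xL(z,\mu,0)-\nabla_xL(x,\mu,u)$$

are therefore $O(\|x-z\|+\|u\|)$. If $\|G(x,u)-G(z)\|\le\epsilon$, then (2.2) gives (3.5). Otherwise $\|x-z\|+\|u\|$ is bounded away from zero, and (3.5) follows from boundedness of the multipliers. □

By Proposition 2.3, this theorem contains [3, Theorem 3.2]. Examples 1 and 2 show that its hypotheses are strictly weaker. The next theorem is our main result. It shows that, for primal-dual stability under all parameterizations, no further weakening is possible.

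**THEOREM 3.4.** *Suppose that $S_0$ is compact and that $\Lambda(z)\ne\emptyset$ for every $z\in S_0$. The following are equivalent.*

(i) *The growth condition* (3.1) *holds, and every point of $S_0$ satisfies USQ.*

(ii) *Every $C^{1,1}$ parameterization of $(P)$ is primal-dual Lipschitz stable.*

(iii) *Every $C^{1,1}$ parameterization of $(P)$ with $U=X\times Y\times\mathbb R$ is primal-dual Lipschitz stable.*

*Proof.* In view of Theorem 3.3, only (iii) $\Rightarrow$ (i) needs proof. The difficulty is that perturbed solutions may slide along $S_0$, away from the points at which (i) fails. We prevent this with a series of penalties, in the manner of Borwein and Preiss [5].

*Step 1: a test parameterization.* Given a bounded sequence $q_1,q_2,\dots$ in $X$, define

$$\psi(x,\tau):=\sum_{k\ge1}2^{-k}\,\tau\sqrt{\tau^2+\|x-q_k\|^2}.$$

The function $(\xi,\tau)\mapsto\tau\sqrt{\tau^2+\|\xi\|^2}$ is positively homogeneous of degree two and smooth off the origin, so its gradient is globally Lipschitz. Hence $\psi$ is $C^{1,1}$. For $u=(a,b,\tau)$, with norm $\max\{\|a\|,\|b\|,|\tau|\}$, set

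$$f(x,u):=f(x)+\psi(x,\tau)-\langle a,x\rangle,\qquad G(x,u):=G(x)+b.$$

By (iii), estimates (3.4) and (3.5) hold with some $\alpha$, which depends on the sequence.

Given an index $n$ and $\tau>0$, we always take $a=\nabla_x\psi(q_n,\tau)$ and $\|b\|\le\tau$. Then $\|u\|=\tau$. Up to an additive constant the objective is $f+\pi$, where

$$\pi(x):=\psi(x,\tau)-\psi(q_n,\tau)-\langle a,x-q_n\rangle.$$

Each term of $\psi$ is convex in $x$, and the $n$th term is stationary at $q_n$. Therefore

$$\pi(q_n)=0,\qquad\pi(x)\ge\max\{0,\ 2^{-n}\tau(\|x-q_n\|-\tau)\}.\tag{3.9}$$

*Step 2: growth.* If (3.1) fails, choose $q_n\in\Phi$ such that $0<d_n:=\operatorname{dist}(q_n,S_0)\to0$ and $f(q_n)<f_0+8^{-n}d_n^2$. Take $b=0$ and $\tau=2^{-n}d_n$, with $n$ large. Any $x\in\mathcal S_{\mathcal X}(u)$ satisfies

$$\pi(x)\le f(q_n)-f_0\le2^{-n}\tau^2.$$

By (3.9), $\|x-q_n\|\le2\tau$. Now (3.4) gives $d_n\le(2+\alpha)2^{-n}d_n$, which is impossible for large $n$.

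*Step 3: USQ.* Inequality (3.5) at $u=0$ shows that $\Lambda(z)$ is a singleton $\{\lambda(z)\}$ for each $z\in S_0$. Adding an element of $N_K(G(z))\cap\operatorname{Ker}DG(z)^*$ to a multiplier produces a multiplier. Thus (1.3) holds throughout $S_0$.

Suppose that USQ fails at $x_0$. Then there are $q_n\to x_0$ in $S_0$ and $b_n$ with $0<\|b_n\|\le1/n!$ such that (2.1) has no solution for $z=q_n$, $b=b_n$, and $\kappa=n!$. Use the test parameterization of this sequence. Fix a large $n$, and put

$$z=q_n,\qquad b=b_n,\qquad\tau=4^n\|b\|,\qquad u_s=(a,sb,\tau)\quad(0\le s\le1).$$

Note that $\tau\to0$ as $n\to\infty$. All constants below are independent of $n$ and $s$. Define

$$W(s):=\min\{f(x)+\pi(x):x\in\mathcal X,\ G(x)+sb\in K\}-f_0-s\langle\lambda(z),b\rangle.$$

This function is finite by (R1) and lower semicontinuous by compactness, and $W(0)=0$. Let $x_s$ attain the minimum, and put $\rho_s=\|x_s-z\|$. By (3.4) there is $z_s\in S_0$ with $\|x_s-z_s\|\le\alpha\tau$. In particular $x_s$ is interior to $\mathcal X$, and by (R2) it satisfies Robinson's qualification for $(P_{u_s})$.

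We have $\langle\lambda(z_s),G(x_s)+sb-G(z_s)\rangle\le0$ and $\nabla_xL(z_s,\lambda(z_s))=0$. It follows that

$$f(x_s)\ge f_0+s\langle\lambda(z_s),b\rangle-O(\tau^2).$$

By (3.5) at $u=0$, $\|\lambda(z_s)-\lambda(z)\|\le\alpha(\rho_s+\alpha\tau)$. Together with (3.9), this gives $W(s)\ge(2^n-\alpha)\|b\|\rho_s-O(\tau^2)$. Hence, for a constant $M>0$ and large $n$,

$$\|b\|\rho_s\le W(s)+M\tau^2.\tag{3.10}$$

Let $H(s):=W(s)+(M+1)\tau^2$, which is positive. Apply (R3) at $x_s$, and then use (3.5) and (3.10). For $0\le s<1$, the upper right Dini derivative satisfies

$$D^+H(s)\le\max_{\mu\in\Lambda(x_s,u_s)}\langle\mu-\lambda(z),b\rangle\le\alpha\|b\|(\rho_s+\tau)\le\alpha H(s).$$

The lower semicontinuous function $e^{-2\alpha s}H(s)$ can therefore attain its minimum over $[0,1]$ only at $s=1$. Thus $H(1)\le e^{2\alpha}H(0)=O(16^n\|b\|^2)$. By (3.10) and $\pi\ge0$,

$$\|x_1-z\|=O(16^n\|b\|),\qquad f(x_1)\le f_0+\langle\lambda(z),b\rangle+O(16^n\|b\|^2).$$

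It remains to linearize. The point $G(z)+DG(z)(x_1-z)+b$ is within $O(256^n\|b\|^2)$ of $K$. Apply (R1) to the system $\bar y+A'h\in K$, with unknown $h$ near $0$ and parameters $(\bar y,A')$ near $(G(x_0),DG(x_0))$. We obtain $h=x_1-z+O(256^n\|b\|^2)$ such that $y:=G(z)+DG(z)h+b\in K$. Then $\|h\|=O(16^n\|b\|)$ and

$$\langle\lambda(z),G(z)-y\rangle=Df(z)h-\langle\lambda(z),b\rangle\le O(256^n\|b\|^2).$$

Since $256^n=o(n!)$, this solves (2.1) with $\kappa=n!$ for large $n$, a contradiction. □

## 4. Sharpness of the pointwise criteria.

We first show that uniformity cannot be dropped, even if only (1.2) is sought.

*Example 3.* For an integer $k\ge1$, consider

$$\min\ x_1x_3+x_2^2+x_3^2+u_1x_1^2-2u_2x_1\quad\text{s.t.}\quad0\le x_1\le1,\quad x_3\ge0,\quad x_3+x_1^kx_2\ge u_1.$$

For small $u$ the solution sets are nonempty and uniformly bounded. We have $S_0=[0,1]\times\{(0,0)\}$, and (3.1) holds with $c=1$. At every solution other than the origin the active gradients are linearly independent. At the origin $\nabla f=0$ and the direction $(1,0,1)$ is strictly feasible to first order. Thus (2.3) holds at every point of $S_0$.

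For small $s>0$, take $u_1=s^{2k+2}/4$ and $u_2=su_1$. After addition of a constant the objective becomes

$$x_1x_3+x_2^2+x_3^2+u_1(x_1-s)^2.$$

At the feasible point $(s,u_1s^{-k},0)$ its value is $u_1s^2/4$. Every optimal solution therefore has $|x_1-s|\le s/2$ and $x_3\le u_1/2$. The last constraint gives $x_2\ge\frac18(2/3)^ks^{k+2}$. Hence the distance to $S_0$ is at least a constant times $\|u\|^{(k+2)/(2k+2)}$. This exponent equals $3/4$ for $k=1$ and tends to $1/2$ as $k\to\infty$.

We now ask what first order data at one point can guarantee. Fix $y_0\in K$, $\lambda_0\in N_K(y_0)$, and a linear mapping $A:X\to Y$, and let $\mathcal C=T_K(y_0)\cap\lambda_0^\perp$. A *realization* of these data is a $C^{1,1}$ problem $(P)$ satisfying (3.1), with $S_0$ compact and

$$0\in S_0,\qquad G(0)=y_0,\qquad DG(0)=A,\qquad\nabla f(0)=-A^*\lambda_0.$$

The origin can be a nonisolated solution only if $Ah\in\mathcal C$ for some $h\ne0$. Consider the condition

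$$AX+\operatorname{lin}T_{\mathcal C}(Ah)=Y\quad\text{for every }h\ne0\text{ with }Ah\in\mathcal C.\tag{4.1}$$

**THEOREM 4.1.** *Suppose that $Ah\in\mathcal C$ for some $h\ne0$.*

(i) *Let $K$ be polyhedral. Then* (4.1) *holds if and only if, for every parameterization of every realization, $\operatorname{dist}(x,S_0)=O(\|u\|)$ for $x\in\mathcal S(u)$ and $(x,u)$ near $(0,0)$.*

(ii) *Let $K$ be polyhedral or $K=\mathbb S^p_+$. Then* (4.1) *holds if and only if the origin satisfies USQ in every realization.*

*Proof.* Assume (4.1), and take $h\ne0$ with $Ah\in\mathcal C$. A vector $\eta$ in the polar of $AX+\mathcal C$ lies in $\operatorname{Ker}A^*\cap N_{\mathcal C}(Ah)$, so it vanishes by (4.1). Hence (2.3) holds. Theorem 2.4(a) gives USQ at the origin. Proposition 3.1 then gives (3.8) with $\varepsilon=0$ for optimal solutions near the origin, and thus the estimate in (i).

Now let (4.1) fail for a unit vector $h$. Put $v=Ah$, and choose a unit vector $\eta$ with $A^*\eta=0$ and $\eta\perp\operatorname{lin}T_{\mathcal C}(v)$. Write $x=sh+\xi$ with $\xi\perp h$, and let $t_+=\max\{t,0\}$.

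*The polyhedral case.* Let $\mathcal N=N_K(y_0)\cap v^\perp$. Then $\lambda_0\in\mathcal N$ and $N_{\mathcal C}(v)=\mathcal N+\mathbb R\lambda_0$. Therefore $\eta=\nu_2-\nu_1$ with $\nu_1,\nu_2\in\mathcal N$.

Set $r(s)=s\sin(\ln s)$ for $s>0$ and $r(s)=0$ for $s\le0$. Let $\rho>0$ be a zero of $r$ such that $y_0+\rho v\in K$. Choose a smooth function $\chi$, supported in $[1/4,1]$, with $0\le\chi(t)\le t_+$ and $\chi(1/2)=1/2$. With $\omega(s)=r(s)/s^2$ and a large constant $M$, define

$$\phi(s)=r(s)^2-s^4\chi(\omega(s))+(s-\rho)_+^2\quad(s>0),\qquad\phi(s)=Ms^2\quad(s\le0).$$

Since $\omega'=O(s^{-2})$ and $\omega''=O(s^{-3})$, the function $\phi$ is $C^{1,1}$. So is $sr(s)$, and both functions vanish with their first derivatives at $0$. For $u\in\mathbb R$, put

$$G(x,u)=y_0+Ax+(sr(s)-u)\eta,$$

$$f(x,u)=-\langle\lambda_0+s\nu_1,G(x,u)-y_0\rangle+\phi(s)+\|\xi\|^2.$$

These functions have the prescribed first order data.

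Let $x\in\Phi(u)$ and $u\ge0$. For $s>0$, both $\lambda_0+s\nu_1$ and $\lambda_0+s\nu_2$ lie in $N_K(y_0)$. Also $\langle\eta,G(x,u)-y_0\rangle=sr(s)-u$ and $s^4\chi(\omega(s))\le s^2r(s)_+$. Consequently

$$f(x,u)\ge\phi(s)+s(sr(s)-u)_++\|\xi\|^2\ge r(s)^2+(s-\rho)_+^2+\|\xi\|^2-su.\tag{4.2}$$

For $s\le0$ and $M$ large enough,

$$f(x,u)\ge-s\langle\nu_1,A\xi-u\eta\rangle+Ms^2+\|\xi\|^2\ge\tfrac12\|x\|^2-u^2.\tag{4.3}$$

Let $\Sigma$ be the set of zeros of $r$ in $[0,\rho]$. For $u=0$, the points of $\Sigma h$ are feasible with value zero, so $S_0=\Sigma h$. The positive zeros of $r$ are simple and $r(e^\pi s)=-e^\pi r(s)$. Hence $|r(s)|$ is bounded above and below by positive multiples of $\operatorname{dist}(s,\Sigma)$ on $[0,\rho]$. Thus (4.2) and (4.3) imply (3.1), and we have a realization.

Choose $s_n\downarrow0$ with $\omega(s_n)=1/2$, and put $u_n=s_nr(s_n)=s_n^3/2$. For large $n$, the point $s_nh$ is feasible for $u_n$ with value $-s_n^4/4$. Let $x\in\Phi(u_n)$ have a value no larger than this. Then $s>0$ by (4.3), and (4.2) gives

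$$s^4\chi(\omega(s))\ge s_n^4/4+\|\xi\|^2,\qquad r(s)^2<su_n.$$

The first inequality implies $s^2\ge s_n^2/2$, $\|\xi\|\le s^2$, and $r(s)\ge s^2/4$. The second then implies $s<2s_n$. Thus $\mathcal S(u_n)$ is nonempty and shrinks to the origin. Its points are at distance at least a constant times $s_n^2$ from $S_0$, while $u_n=s_n^3/2$. The estimate in (i) fails, and by Proposition 3.1 so does USQ.

*The semidefinite case.* We use the notation of (2.4), the commutator $[\cdot,\cdot]$, and the pseudoinverse $\dagger$. The matrix $\Omega=Evy_0^\dagger-y_0^\dagger vE$ is skew-symmetric, and

$$v_0:=v-[\Omega,y_0]=(I-E)v(I-E)+QvQ.$$

Put $J_s(w)=e^{s\Omega}we^{-s\Omega}$, $y(s)=J_s(y_0+sv_0)$, and $\ell(s)=J_s(\lambda_0-sR)$. Then $y'(0)=v$, and $y(s)$ is orthogonal to $J_s(\lambda_0)$ and $J_s(R)$ for every $s$. Choose $\rho>0$ such that $y(s)\succeq0$ on $[0,\rho]$, and define

$$G(x)=y(s)+A\xi,\qquad f(x)=-\langle\ell(s),A\xi\rangle+\|\xi\|^2+M\operatorname{dist}(s,[0,\rho])^2.$$

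On the feasible set, the first term of $f$ is nonnegative if $s\ge0$, and is at least $-\|R\|\|A\|\,|s|\,\|\xi\|$ if $s<0$. For large $M$ this is therefore a realization, with $S_0=[0,\rho]h$. For $0<s<\rho$, the inclusion $\ell(s)\in N_K(y(s))$ implies $\langle\ell(s),y'(s)\rangle=0$, so $\ell(s)$ is a multiplier at $sh$.

Let $F=E-Q$, the projector onto the range of $\lambda_0$. By (2.4), $\eta=E\eta E$ and $Q\eta Q=R\eta R$. Hence

$$\eta=\eta_1+B+B^T,\qquad\eta_1:=(F+R)\eta(F+R),\qquad B:=(Q-R)\eta F.$$

The skew-symmetric matrix $\Theta=B\lambda_0^\dagger-\lambda_0^\dagger B^T$ commutes with $y_0$ and $R$, and $[\Theta,\lambda_0]=B+B^T$. For fixed $s\in(0,\rho)$, set

$$y_t=J_s\big(e^{t\Theta}(y_0+sv_0)e^{-t\Theta}\big),\qquad\mu_t=J_s\big(e^{t\Theta}(\lambda_0-sR+t\eta_1)e^{-t\Theta}\big).$$

On the range of $F+R$, the matrix $\lambda_0-sR$ is negative definite and $y_0+sv_0$ vanishes. Thus $\mu_t\in N_K(y_t)$ for small $t$. At $t=0$ the derivatives of $y_t$ and $\mu_t$ are $sJ_s([\Theta,v_0])$ and $J_s(\eta)$.

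If USQ held at the origin, we could apply (2.2) at $z=sh$, divide by $t$, and let $t\downarrow0$. This would give, for all small $s>0$,

$$1\le\gamma\big(s\|[\Theta,v_0]\|+\|DG(sh)^*J_s(\eta)\|\big).$$

As $s\downarrow0$ the right side tends to $\gamma\|A^*\eta\|=0$, a contradiction. □

Theorem 3.4 is a counterpart of the characterizations in [6, 7] for nonisolated solutions, and it needs no reducibility of $K$. It concerns optimal primal-dual pairs, whereas those results cover all nearby Karush–Kuhn–Tucker pairs. For an individual problem USQ is not necessary for the primal estimate (3.4) alone, as a sharp minimum with a repeated inequality constraint shows. For the primal estimate, Step 2 of the proof of Theorem 3.4 shows that second order growth is still necessary, and Theorem 4.1(i) gives the exact first order criterion when $K$ is polyhedral. We do not claim that (4.1) is necessary for the primal estimate in semidefinite programming.
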